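\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cconv}{\overline{\mathrm{conv}}\,}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\begin{document}

\title[Recovering a solution of a convex feasibility problem]{Recovering a solution of a convex feasibility problem from perturbed data}
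\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In an infinite-dimensional Banach space $X$, the solutions of perturbed 2-sets convex feasibility problems may stay far from those of the original problem. We ask whether some other procedure recovers a solution from the perturbed sets, and how many successive limits it needs.

We determine this number for every $X$. For convex sets it is $1$ if $X$ is reflexive, and otherwise no countable number of limits suffices. For intersecting affine sets it is $1$ if $X$ is reflexive and exactly $2$ if $0<\dim X^{**}/X<\infty$, while no countable number suffices in the remaining spaces. Moreover, affine problems whose unique solution lies in the unit ball can be solved by a single weak limit if and only if $\dim X^{**}/X\leq1$.
\end{abstract}

\maketitle

\section{Introduction}

Given two closed convex subsets $A$ and $B$ of a Banach space $X$, the convex feasibility problem asks for a point of $A\cap B$ or, more generally, for a point of $A$ at minimal distance from $B$. De Bernardi, Miglierina and Molho \cite{DMM} studied what happens when only approximations $A_n$ and $B_n$ of the two sets, in the Attouch-Wets sense, are available. Suppose that $A\cap B=\{a\}$. They proved that the solutions of the perturbed problems converge to $a$ if $X$ is finite-dimensional, and also, in any space, if $A$ is a body which is locally uniformly rotund (LUR) at $a$. They also showed that, without such assumptions, these solutions can be unbounded even in $\ell_2$. Later work in Hilbert spaces \cite{DM,BDDM} characterized the pairs with bounded solution set for which perturbed alternating projections are stable.

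Each of these results concerns one particular procedure. So the examples in \cite{DMM} leave the following question open. \emph{When solving the perturbed problems fails, can a solution be recovered from the perturbed sets in any other way?} If the size of the error is known, recovery is possible exactly when a solution can be chosen as a pointwise limit of continuous functions of $(A,B)$; this principle is due to Vinokurov \cite{Vin}. When one limit is not enough, we ask how many are needed, as Hansen \cite{Han} did for spectral problems.

We answer the question in every infinite-dimensional Banach space. The least number of limits is given below, where $\infty$ means that no countable ordinal suffices.
$$
\begin{array}{l|c|c}
 & \text{convex sets} & \text{intersecting affine sets}\\ \hline
X \text{ reflexive} & 1 & 1\\
0<\dim X^{**}/X<\infty & \infty & 2\\
\dim X^{**}/X=\infty & \infty & \infty
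\end{array}
$$
As in \cite{DMM}, we also consider weak convergence, and here a different threshold appears. Affine problems whose unique solution lies in the unit ball can be solved by one weak limit if and only if $\dim X^{**}/X\leq1$. Thus this is possible in the James space $J$, but not in $J\oplus J$.

The first line of the table comes from the classical method of Tikhonov (see \cite{MH} for recent work in Banach spaces). Beyond reflexivity, the closest earlier results concern an equation $Tx=b$, where the injective operator $T$ is known exactly and only $b$ is perturbed. By Vinokurov, Petunin and Plichko \cite{VPP}, one limit is then enough whenever $X$ is separable and $\dim X^{**}/X<\infty$. In the other separable spaces $T^{-1}$ can have arbitrarily high Baire class, by results of Saint Raymond and Ostrovskii (see \cite{Ost}). On the convex side, Kaufman \cite{Kau} renormed each separable nonreflexive space so that the set of norm-attaining functionals is not Borel, and Kurka \cite{Kur} obtained arbitrarily high Borel classes with rotund norms. The entries $\infty$ could be derived from these works, but we prove them directly.

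To our knowledge, three results are new. The first is the value $2$: once the directions of the affine sets are perturbed, one limit fails in every nonreflexive space, while two suffice whatever the finite value of $\dim X^{**}/X$. The second is the weak threshold. The third strengthens Kurka's theorem and concerns the LUR assumption of \cite{DMM}. In every separable nonreflexive space, a coordinate of the contact point between a body and a turning half-space can be an arbitrary Borel function with values in $[0,1]$, even though every boundary point of the body is strongly exposed, and is LUR unless it is a contact point or the opposite of one.

Section~\ref{prel} contains the definitions and the facts that we use. Section~\ref{convex} deals with convex sets and Section~\ref{affine} with affine sets. In Section~\ref{examples} we discuss the assumptions by means of two examples.

\section{Notations and preliminaries}\label{prel}

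In what follows $X$ is an infinite-dimensional real Banach space, regarded as a subspace of $X^{**}$, and $B_X$ is its closed unit ball. We write $\N=\{1,2,\dots\}$ and $r_+=\max\{r,0\}$. For a convex function $\psi$ we put
$$\textstyle\Delta_\psi(x,y)=\frac{\psi(x)+\psi(y)}2-\psi\bigl(\frac{x+y}2\bigr)\geq0 .$$
This quantity is additive in $\psi$. A norm $|\cdot|$ is LUR if and only if $\Delta_{|\cdot|^2}(x,x_n)\to0$ implies $x_n\to x$.

A \emph{body} is a closed convex set with nonempty interior. A boundary point $x$ of a body $A$ is an \emph{LUR point} if $y_n\to x$ whenever $y_n\in\partial A$ and $\dist(\frac{x+y_n}2,\partial A)\to0$. A functional $f$ \emph{strongly exposes} a set $A$ at $a\in A$ if $f(a)=\sup f(A)$, and $x_n\to a$ whenever $x_n\in A$ and $f(x_n)\to f(a)$. LUR points are strongly exposed \cite[Lemma~4.3]{DMM}.

\subsection*{Convergence of sets}
For nonempty closed convex sets $A,B$ and $N\in\N$, let $h_N(A,B)$ be the least $r\geq0$ such that $\dist(\cdot,B)\leq r$ on $A\cap NB_X$ and $\dist(\cdot,A)\leq r$ on $B\cap NB_X$. Attouch-Wets convergence $A_n\to A$ means that $h_N(A_n,A)\to0$ for each $N$. It is equivalent to the convergence $\dist(\cdot,A_n)\to\dist(\cdot,A)$, uniformly on bounded sets \cite[Theorem~8.2.14]{Luc}, and hence it is metrizable. Let $\cP$ be the space of pairs of nonempty closed convex subsets of $X$, with a metric $\rho$ that induces this convergence in each coordinate.

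We denote by $\widetilde A$ the weak$^*$ closure of $A$ in $X^{**}$. If $A$ is closed and convex, then $\widetilde A\cap X=A$.

\begin{fact}\label{bidual}
If $(A,B)\in\cP$, then $h_N(\widetilde A,\widetilde B)\leq h_{N+1}(A,B)$.
\end{fact}

\begin{proof}
Let $z\in\widetilde A$ with $\|z\|\leq N$, and let $U$ be a convex weak$^*$ open neighbourhood of $z$. The weak$^*$ closures of $A\cap U$ and $NB_X$ both contain $z$. By the Hahn-Banach theorem these two sets are at distance $0$, so $U$ meets $A\cap(N+1)B_X$. Hence $z$ is in the weak$^*$ closure of the latter set. For $r>h_{N+1}(A,B)$, this closure is contained in the weak$^*$ closed set $\widetilde B+rB_{X^{**}}$.
\end{proof}

\subsection*{Recovery of solutions}
Following \cite{DMM}, put
$$\m(A,B)=\{a\in A;\ \dist(a,B)=\dist(A,B)\}.$$
Let $\cC$ be the set of pairs in $\cP$ with $\m(A,B)\neq\emptyset$, and let $\cA$ be the set of pairs of closed affine sets with $A\cap B\neq\emptyset$. Let $\cC_1\subset\cC$ and $\cA_1\subset\cA$ consist of the pairs for which $A\cap B$ is a single point and this point belongs to $B_X$.

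A map from a metric space to a Banach space is of \emph{class $0$} if it is norm continuous. For $0<\alpha<\omega_1$, it is of (Baire) \emph{class $\alpha$} if it is the pointwise norm limit of a sequence of maps of classes less than $\alpha$. Composition with continuous maps preserves each class. We use two classical facts \cite[Sections~22 and~24]{Kec}. A real function of class $1$ on a nonempty Polish space has a point of continuity. For each $\alpha<\omega_1$, every uncountable Polish space contains a Borel set whose indicator is not of class $\alpha$.

\begin{definition}
A \emph{solution map} on $\cD\subset\cC$ is a map $\sigma:\cD\to X$ such that $\sigma(A,B)\in\m(A,B)$ for all $(A,B)\in\cD$. We denote by $\kappa(\cD)$ the least $\alpha$ such that $\cD$ has a solution map of class $\alpha$, and we put $\kappa(\cD)=\infty$ if there is no such $\alpha$.
\end{definition}

Clearly $\kappa$ is monotone with respect to inclusion. The only solution map on $\cC_1$ is denoted by $s$. In a finite-dimensional space $s$ would be continuous, by \cite[Corollary~3.7]{DMM}.

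The next fact is a version of Vinokurov's principle. In it, $R_\delta(p')$ is the answer given to the data $p'$ when the error is at most $\delta$. No regularity of $R_\delta$ is assumed.

\begin{fact}\label{vinokurov}
Let $\cD\subset\cP$ and $\sigma:\cD\to X$. The following are equivalent, when both limits are taken in norm and also when both are taken weakly.
\begin{enumerate}
\item[(i)] There are maps $R_\delta:\cP\to X$ $(\delta>0)$ such that $R_{\delta_k}(p_k)\to\sigma(p)$ whenever $p\in\cD$ and $\rho(p_k,p)\leq\delta_k\to0$.
\item[(ii)] There are norm continuous maps $\sigma_n:\cD\to X$ converging pointwise to $\sigma$.
\end{enumerate}
\end{fact}

\begin{proof}
Assume (i). Take a locally finite partition of unity $\{\phi_i\}$ on $\cD$, subordinate to balls of radius $1/n$ with centres $p_i$, and put $\sigma_n=\sum_i\phi_iR_{1/n}(p_i)$. If $U$ is a convex neighbourhood of $\sigma(p)$ and $n$ is large, then $R_{1/n}(p')\in U$ whenever $\rho(p',p)\leq1/n$. Hence $\sigma_n(p)\in U$.

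Assume (ii). Given $p'$ and $\delta$, let $V=\{p\in\cD;\ \rho(p,p')\leq\delta\}$. Take the largest $n\leq1/\delta$ with $\mathrm{diam}\,\sigma_n(V)\leq1/n$ and choose $R_\delta(p')\in\sigma_n(V)$. If this is impossible, put $R_\delta(p')=0$. If $\rho(p_k,p)\leq\delta_k\to0$, the corresponding sets $V$ contain $p$ and shrink to it. So the corresponding integers $n_k$ eventually exist and tend to $\infty$, and $\|R_{\delta_k}(p_k)-\sigma_{n_k}(p)\|\leq1/n_k$.
\end{proof}

\subsection*{Norms and basic sequences}
A sequence is \emph{seminormalized} if it is bounded and bounded away from $0$. The coefficient functionals $x_n^*$ of a seminormalized basic sequence $\{x_n\}$ are uniformly bounded. On the closed span of the sequence, they separate points and tend pointwise to $0$. We always extend them to $X$ with the same norm.

\begin{fact}\label{known}\leavevmode
\begin{enumerate}
\item[(a)] Separable spaces and reflexive spaces have equivalent LUR norms, and separable dual spaces have equivalent dual LUR norms \cite[Chapters~II and~VII]{DGZ}.
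\item[(b)] If $X^{**}/X$ is separable, then $X$ is the direct sum of a reflexive space and a separable space \cite{Val}.
\item[(c)] If $\dim X^{**}/X=\infty$, then $X$ contains a seminormalized basic sequence that can be relabelled as $\{z_{j,n}\}_{j,n\in\N}$ in such a way that $\sup_{j,N}\|\sum_{n\leq N}z_{j,n}\|<\infty$ \cite{DJ}.
\end{enumerate}
\end{fact}

We also need the following standard application of Mazur's technique.

\begin{fact}\label{basic}
Let $k\in\N$ with $k\leq\dim X^{**}/X$. There are $f_1,\dots,f_k\in X^*$ and a seminormalized basic sequence in $X$, divided into $k$ infinite parts, such that $f_i$ equals $1$ on the $i$-th part and $0$ on the others.
\end{fact}

\begin{proof}
Take $z_1,\dots,z_k\in X^{**}$ independent modulo $X$, with span $F$, and $f_i\in X^*$ with $z_j(f_i)=\delta_{ij}$. Let $F_\perp\subset X^*$ be the annihilator of $F$. Since $F$ is finite-dimensional and $F\cap X=\{0\}$, the formula
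$$|x|=\dist(x,F)=\sup\{f(x);\ f\in F_\perp\cap B_{X^*}\}$$
defines an equivalent norm on $X$. Given $x_1,\dots,x_n$, choose a finite set $W_n\subset F_\perp\cap B_{X^*}$, containing the previous ones, such that $|x|\leq2\max_{f\in W_n}f(x)$ on their span. Let $j\equiv n+1\pmod k$. By Helly's lemma there is $x_{n+1}\in X$ that agrees with $z_j$ on $W_n\cup\{f_1,\dots,f_k\}$ and satisfies $\|x_{n+1}\|\leq\|z_j\|+1$. The resulting sequence has basis constant at most $2$ for $|\cdot|$, and it has the required properties.
\end{proof}

\section{Recovery of minimal distance points: the case of convex sets}\label{convex}

We begin with Tikhonov's method, in a form that also applies in a bidual.

\begin{lemma}\label{tikhonov}
Let $Z$ be a dual space with an equivalent dual LUR norm $|\cdot|$, and let $T$ be a metric space. Let $\psi,G_t:Z\to[0,\infty)$ $(t\in T)$ be convex and weak$^*$ lower semicontinuous, and suppose that $G_{t_n}\to G_t$ uniformly on bounded sets whenever $t_n\to t$. Put $q=|\cdot|^2+\psi$.

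Then, for each $k\in\N$, the function $kG_t+q$ has a unique minimizer $z_k(t)$, which depends continuously on $t$. If the set $M_t$ of minimizers of $G_t$ is nonempty, then $z_k(t)$ converges in norm to the unique minimizer of $q$ on $M_t$.
\end{lemma}

\begin{proof}
The minimizers exist by weak$^*$ compactness and are unique by strict convexity. Let $t_n\to t$, $H=kG_t+q$ and $y_n=z_k(t_n)$. Since $|y_n|^2\leq kG_{t_n}(0)+\psi(0)$, the sequence $\{y_n\}$ is bounded, and therefore $H(y_n)\to\min H$. Thus
$$\Delta_{|\cdot|^2}(z_k(t),y_n)\leq\Delta_H(z_k(t),y_n)\leq\tfrac12\bigl(H(y_n)-\min H\bigr)\to0,$$
and $y_n\to z_k(t)$.

Now let $z$ minimize $q$ on $M_t$ and write $z_k=z_k(t)$. We have
$$k\bigl(G_t(z_k)-\min G_t\bigr)+q(z_k)\leq q(z).$$
So $q(z_k)\leq q(z)$, the sequence $\{z_k\}$ is bounded, and all weak$^*$ cluster points of $\{\frac{z+z_k}2\}$ belong to $M_t$. It follows that $\liminf_kq(\frac{z+z_k}2)\geq q(z)$. Hence $\Delta_q(z,z_k)\to0$ and $z_k\to z$.
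\end{proof}

The central construction of this section is contained in the next theorem. The coding of a Borel set by an arc of functionals, and the tightness argument in Step~1, follow ideas of Kaufman and Kurka \cite{Kau,Kur}.

\begin{theorem}\label{body}
Let $X$ be nonreflexive. There are linearly independent $g_1,g_2,g_3\in X^*$ with the following property. For $t\in[0,1]$ put
$$\ell_t=(\cos t)g_1+(\sin t)g_2,\qquad B_t=\{x\in X;\ \ell_t(x)\geq1\}.$$
For every nonempty Borel set $D\subset[0,1]$ and every Borel function $\phi:D\to[0,1]$, there is a bounded symmetric body $A$ such that:
\begin{enumerate}
\item[(i)] $\sup\ell_t(A)\leq1$ for all $t$, and $A\cap B_t=\emptyset$ for $t\notin D$;
\item[(ii)] for $t\in D$, the set $A\cap B_t$ is a single point $a_t$, and $g_3(a_t)=\phi(t)$;
\item[(iii)] each $a_t$ is a strongly exposed point of $A$;
\item[(iv)] if $X$ has an equivalent LUR norm, then every point of $\partial A$ other than the points $\pm a_t$ is an LUR point of $A$.
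\end{enumerate}
\end{theorem}

\begin{proof}
Apply Fact~\ref{basic} with $k=1$, and relabel the basic sequence as $w_1,w_2,w_3$, $v_{j,n}$ $(j,n\in\N)$. Put $g_i=w_i^*$ and $f=f_1-g_1-g_2-g_3$, so that $f(w_i)=0$ and $f(v_{j,n})=1$. Let $\pi=(g_1,g_2):X\to\R^2$, and let $\|\cdot\|_2$ be the Euclidean norm.

By \cite[Theorem~13.7]{Kec}, there are a closed set $F\subset\N^\N$ and a continuous bijection $(\tau,\chi)$ from $F$ onto the graph of $\phi$. In particular, $\tau$ is a bijection onto $D$. Define a bounded continuous map $\Phi:F\to X$ by
$$\Phi(\omega)=\cos\tau(\omega)\,w_1+\sin\tau(\omega)\,w_2+\chi(\omega)\,w_3+\sum_j2^{-j}v_{j,\omega_j}.$$
Put $K=\cconv\bigl(\Phi(F)\cup-\Phi(F)\bigr)$, and $a_t=\Phi(\tau^{-1}(t))$ for $t\in D$.

\smallskip
\emph{Step 1. If $x\in K$ and $\|\pi x\|_2=1$, then $x=\pm a_t$ for some $t\in D$.}

The set $\pi(K)$ lies in the convex hull of the two arcs $\{\pm(\cos t,\sin t);\ 0\leq t\leq1\}$. So, up to a change of sign, $\pi x=(\cos t,\sin t)$ with $t\in[0,1]$. Then $\ell_t(x)=1$, while $\ell_t(\Phi(\omega))=\cos(t-\tau(\omega))\in(0,1]$. Hence, in convex combinations converging to $x$, the weight of $-\Phi(F)$ tends to $0$. Thus $x=\lim_k\int\Phi\,d\mu_k$ for some finitely supported probabilities $\mu_k$ on $F$. It follows that $f(x)=1$ and
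$$c_{j,n}:=v_{j,n}^*(x)=2^{-j}\lim_k\mu_k\{\omega;\ \omega_j=n\}\geq0,\qquad\sum_nc_{j,n}\leq2^{-j}.$$
Applying $f$ to the basis expansion of $x$, we get $\sum_{j,n}c_{j,n}=1$. Therefore $\sum_nc_{j,n}=2^{-j}$ for each $j$, that is, the $j$-th marginals of $\mu_k$ converge to a probability on $\N$.

Each sequence of marginals is then tight, and so $\{\mu_k\}$ is tight. By Prokhorov's theorem, a subsequence converges weakly to a probability $\mu$ on the closed set $F$. Since $\int\cos(t-\tau)\,d\mu=1$ and $\tau$ is injective, $t\in D$ and $\mu$ is the Dirac measure at $\tau^{-1}(t)$. The coordinates of $\Phi$ are bounded and continuous, so $x$ and $a_t$ have the same coordinates. Hence $x=a_t$.

\smallskip
\emph{Step 2. Definition of $A$, and proof of (i) and (ii).}

Let $|\cdot|$ be an equivalent norm, chosen LUR if possible, and let $L=\sup_{x\in K}|x|^2$. Put $q_n=n\,\dist(\cdot,K)+|\cdot|^2-L$ and
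$$\Theta(x)=\|\pi x\|_2+\dist(x,K)+\sum_n2^{-n}\bigl(q_n(x)\bigr)_+,\qquad A=\{x;\ \Theta(x)\leq1\}.$$
The function $\Theta$ is even, convex and Lipschitz on bounded sets, and $\Theta(x)=\|\pi x\|_2\leq1$ on $K$. So $A$ is a bounded symmetric body containing $K$, and $\partial A=\{\Theta=1\}$. Moreover,
\begin{equation}\label{eq:gap}
\dist(x,K)\leq1-\|\pi x\|_2\leq1-\ell_t(x)\qquad(x\in A).
\end{equation}
Thus $\ell_t\leq1$ on $A$, and each $x\in A\cap B_t$ belongs to $K$ and satisfies $\pi x=(\cos t,\sin t)$. Step~1 now gives (i) and (ii).

\smallskip
\emph{Step 3. Proof of (iii).}

Let $a_t=\Phi(\omega)$ and $g=c\sum_j2^{-j}v^*_{j,\omega_j}$, where $c>0$ is such that $\|g\|\leq\frac12$. Then $g(\Phi(\omega'))=c\sum_{\{j;\,\omega'_j=\omega_j\}}4^{-j}$. Since $\Phi$ is continuous and bounded, for each $\epsilon>0$ there is $C>0$ such that
$$\|y-a_t\|\leq\epsilon+C\,g(a_t-y)\qquad\bigl(y\in\Phi(F)\cup-\Phi(F)\bigr).$$
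This inequality and the inequality $g(y)\leq g(a_t)$ pass to the closed convex hull. So $g$ strongly exposes $K$ at $a_t$. For $x\in A$ we have $g(x)\leq g(a_t)+\frac12\dist(x,K)$, and \eqref{eq:gap} gives
$$(\ell_t+g)(x)\leq1+g(a_t)-\tfrac12\bigl(1-\ell_t(x)\bigr).$$
Suppose that $x_k\in A$ and $(\ell_t+g)(x_k)\to1+g(a_t)$. Then $\ell_t(x_k)\to1$, so $\dist(x_k,K)\to0$ and $g(x_k)\to g(a_t)$. Hence $x_k\to a_t$, and $\ell_t+g$ strongly exposes $A$ at $a_t$.

\smallskip
\emph{Step 4. Proof of (iv).}

Let $x\in\partial A$ be different from all the points $\pm a_t$. By Step~1, $x\notin K$, so $q_n(x)>0$ for some $n$. Choose $\lambda\in(0,1)$ such that $q_n>0$ on $x+\lambda(A-x)$. Suppose that $y_k\in\partial A$ and $\dist(\frac{x+y_k}2,\partial A)\to0$. Then $\Theta(\frac{x+y_k}2)\to1$, and by convexity $\Theta\to1$ uniformly on the segments $[x,y_k]$. For $y_k'=x+\lambda(y_k-x)$ we obtain
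$$2^{-n}\Delta_{|\cdot|^2}(x,y'_k)\leq2^{-n}\Delta_{q_n}(x,y'_k)\leq\Delta_\Theta(x,y'_k)\to0.$$
Therefore $y'_k\to x$, and so $y_k\to x$.
\end{proof}

\begin{corollary}\label{convexindex}
If $X$ is reflexive, then $\kappa(\cC)\leq1$. Otherwise $\kappa(\cC)=\kappa(\cC_1)=\infty$.
\end{corollary}

\begin{proof}
Let $X$ be reflexive. For $p=(A,B)\in\cC$ put $G_p=2\,\dist(\cdot,A)+\dist(\cdot,B)$. Since $G_p\geq\dist(\cdot,A)+\dist(A,B)$, the set of minimizers of $G_p$ is $\m(A,B)$. Apply Fact~\ref{known}(a) and Lemma~\ref{tikhonov}, with $Z=X$ and $\psi=0$.

Let $X$ be nonreflexive and $\alpha<\omega_1$. Apply Theorem~\ref{body} with $D=[0,1]$ and a Borel function $\phi$ that is not of class $\alpha$. Choose $c>0$ with $cA\subset B_X$. Since $\dist(x,cB_t)=(c-\ell_t(x))_+/\|\ell_t\|$, the map $t\mapsto(cA,cB_t)\in\cC_1$ is continuous. As $g_3(s(cA,cB_t))=c\,\phi(t)$, the map $s$ is not of class $\alpha$.
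\end{proof}

\section{Recovery of common points: the case of affine sets}\label{affine}

For the positive results we solve the problem in $X^{**}$, where there may be additional solutions, and then use the affine structure to return to $X$. Let $Q:X^{**}\to X^{**}/X$ be the quotient map. For $p=(A,B)\in\cA$, put $M_p=\widetilde A\cap\widetilde B$. This is a closed affine set, and
$$M_p\cap\ker Q=A\cap B.$$
When $\dim X^{**}/X<\infty$, we also fix a bounded projection $\Pi$ of $X^{**}$ onto $X$.

\begin{lemma}\label{dense}
If $\dim X^{**}/X<\infty$, there are maps $z_i:\cA\to X^{**}$ $(i\in\N)$ of class $1$ such that, for each $p\in\cA$, we have $z_i(p)\in M_p$ and $\{Qz_i(p);\ i\in\N\}$ is dense in $Q(M_p)$.
\end{lemma}

\begin{proof}
By Fact~\ref{known}(b), $X=R\oplus S$ with $R$ reflexive and $S$ separable. Then $X^{**}=R\oplus S^{**}$ and $S^{**}$ is separable. The $\ell_2$-sum of the norms given by Fact~\ref{known}(a) is a dual LUR norm $|\cdot|$ on $X^{**}$. The projection $P$ onto $S^{**}$ along $R$ is weak$^*$ continuous, and $Q=QP$.

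Let $\{\psi_i\}$ enumerate the functions $z\mapsto j\|Pz-c\|$, where $j\in\N$ and $c$ runs over a countable dense subset of $S^{**}$. Let $z_i(p)$ minimize $|\cdot|^2+\psi_i$ on $M_p$. By Fact~\ref{bidual}, Lemma~\ref{tikhonov} applies to $G_p=\dist(\cdot,\widetilde A)+\dist(\cdot,\widetilde B)$, and it shows that $z_i$ is of class $1$. If $z\in M_p$ and $\psi_i$ corresponds to $(j,c)$, then
$$\|Pz_i(p)-c\|\leq\|Pz-c\|+|z|^2/j.$$
So $\{Pz_i(p)\}$ is dense in $P(M_p)$, and it remains to apply $Q$.
\end{proof}

\begin{proposition}\label{two}
If $\dim X^{**}/X<\infty$, then $\kappa(\cA)\leq2$.
\end{proposition}

\begin{proof}
Fix an inner product on the finite-dimensional space $(X^{**}/X)\times\R$, and let $e=(0,1)$. Write $z_i=z_i(p)$ and define
$$\gamma_i=\frac{2^{-i}}{1+\|z_i\|},\qquad\xi_i=\gamma_i\,(Qz_i,1),\qquad\Gamma_n=\sum_{i\leq n}\langle\cdot,\xi_i\rangle\,\xi_i,$$
$$\eta_n=\bigl(\Gamma_n+\tfrac1nI\bigr)^{-1}e,\qquad y_n=\sum_{i\leq n}\langle\eta_n,\xi_i\rangle\,\gamma_iz_i.$$
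The vector $y_n$ is a continuous function of $(z_1,\dots,z_n)$. Hence $p\mapsto\Pi y_n$ is of class $1$, and it suffices to prove that, for each $p$, the sequence $\{y_n\}$ converges to a point of $A\cap B$.

Let $V$ be the linear span of all the $\xi_i$. Since $0\in Q(M_p)$ and $V$ is closed, Lemma~\ref{dense} gives $e\in V$. The operators $\Gamma_n+\frac1nI$ map $V$ onto itself and converge to $\Gamma=\sum_i\langle\cdot,\xi_i\rangle\xi_i$, which is positive definite on $V$. So $\eta_n$ converges to some $\eta\in V$ with $\Gamma\eta=e$. Put $\lambda_i=\gamma_i\langle\eta,\xi_i\rangle$. Since $\|\gamma_iz_i\|\leq2^{-i}$ and the $\xi_i$ are bounded, $y_n\to y=\sum_i\lambda_iz_i$. The equality $\Gamma\eta=e$ says that $\sum_i\lambda_i=1$ and $Qy=0$. Thus $y\in M_p\cap\ker Q=A\cap B$.
\end{proof}

For the negative results, we turn systems of linear equations into pairs of affine sets.

\begin{lemma}\label{system}
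Let $Y\subset X$ be a closed subspace of infinite codimension and let $T$ be a metric space. For each $i\in\N$, let $t\mapsto g_{i,t}\in Y^*$ and $t\mapsto\beta_{i,t}\in\R$ be bounded norm continuous maps on $T$. Then there are closed affine sets $B_t$, depending continuously on $t$, such that
$$Y\cap B_t=\{y\in Y;\ g_{i,t}(y)=\beta_{i,t}\text{ for all }i\}.$$
\end{lemma}

\begin{proof}
Choose $d_i\in X$ whose images in $X/Y$ form a basic sequence, scaled so that $\sum_i\|d_i\|\sup_t(\|g_{i,t}\|+|\beta_{i,t}|)\leq\frac12$. Put
$$U_ty=y+\sum_ig_{i,t}(y)\,d_i,\qquad b_t=\sum_i\beta_{i,t}\,d_i,\qquad B_t=U_t(Y)-b_t.$$
Both $U_t$ and $b_t$ are norm continuous in $t$. Since $\|U_ty\|\geq\frac12\|y\|$, the set $B_t$ is closed, and $\|U_ty-b_t\|\leq N$ implies $\|y\|\leq2N+1$. Hence
$$h_N(B_t,B_{t'})\leq(2N+1)\|U_t-U_{t'}\|+\|b_t-b_{t'}\|.$$
Finally, $U_ty-b_t\in Y$ if and only if $g_{i,t}(y)=\beta_{i,t}$ for all $i$, and in that case $U_ty-b_t=y$.
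\end{proof}

\begin{proposition}\label{notone}\leavevmode
\begin{enumerate}
\item[(i)] The map $s$ is not continuous on $\cA_1$.
\item[(ii)] If $X$ is nonreflexive, then $s$ is not of class $1$ on $\cA_1$.
\item[(iii)] If $\dim X^{**}/X\geq2$, there is $g\in X^*$ such that $g\circ s$ is not of class $1$ on $\cA_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\overline\N=\N\cup\{\infty\}$ be the one-point compactification of $\N$.

(i) Take a normalized basic sequence $\{x_n\}$ whose closed span $Y$ has infinite codimension. Apply Lemma~\ref{system} to the equations $x_n^*(y)=\delta_{n,t}$ $(n\in\N)$, with parameter $t\in\overline\N$. The solution is $x_t$ for finite $t$, and it is $0$ for $t=\infty$.

For (ii) and (iii), suppose that we have $f\in X^*$ and a seminormalized basic sequence, relabelled as $u_j$, $v_{j,n}$ $(j,n\in\N)$, such that
$$f(u_j)=0,\qquad f(v_{j,n})=1,$$
and whose closed span $Y$ has infinite codimension. Let $T_0=\N^\N$, let $T_1$ be the set of $\omega\in\overline\N^\N$ with exactly one infinite coordinate, and let $T=T_0\cup T_1$. The complement of $T$ in the compact space $\overline\N^\N$ is $F_\sigma$, so $T$ is Polish. Both $T_0$ and $T_1$ are dense in $T$. Hence the indicator of $T_1$ has no point of continuity, and it is not of class $1$.

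Fix $c>0$. For $\omega\in T$ consider the following equations in $y\in Y$, where $j,n\in\N$ and $1/\infty=0$:
\begin{equation}\label{eq:system}
v_{j,n}^*(y)=c\,2^{-j}\delta_{n,\omega_j},\qquad\frac1{\omega_j}\,u_j^*(y)=0,\qquad f(y)+\sum_l2^{-l}u_l^*(y)=c.
\end{equation}
They satisfy the assumptions of Lemma~\ref{system}. Put $v(\omega)=\sum_{\omega_j<\infty}2^{-j}v_{j,\omega_j}$. If $\omega\in T_0$, the only solution is $c\,v(\omega)$. If $\omega_i=\infty$, the first two groups of equations say that $y=c\,v(\omega)+ru_i$ for some $r\in\R$. The last one becomes $c(1-2^{-i})+2^{-i}r=c$, that is, $r=c$. So, for small $c$, we obtain a continuous map $\omega\mapsto p_\omega\in\cA_1$ with
$$s(p_\omega)=\begin{cases}c\,v(\omega)&\text{if }\omega\in T_0,\\ c\,v(\omega)+c\,u_i&\text{if }\omega_i=\infty.\end{cases}$$

(ii) Let $\{x_n\}$ and $f=f_1$ be given by Fact~\ref{basic} with $k=1$. Take $u_j=x_{4j}-x_{4j+1}$, and let the $v_{j,n}$ enumerate the vectors $x_{4i+2}$. The seminorm $\nu=\sup_j|u_j^*|$ is continuous on $X$, and $\omega\mapsto\nu(s(p_\omega))/c$ is the indicator of $T_1$. Hence $s$ is not of class $1$.

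(iii) Apply Fact~\ref{basic} with $k=2$. Take the $v_{j,n}$ from the first part and the $u_j$ from the second, leaving infinitely many vectors unused. Let $f=f_1$ and $g=f_2$. Then $\omega\mapsto g(s(p_\omega))/c$ is the indicator of $T_1$.
\end{proof}

The next proposition is the counterpart of the results on inverse operators surveyed in \cite{Ost}, which also rely on Fact~\ref{known}(c).

\begin{proposition}\label{infinite}
If $\dim X^{**}/X=\infty$, then $\kappa(\cA_1)=\infty$.
\end{proposition}

\begin{proof}
We discard some rows of the array in Fact~\ref{known}(c) and relabel the others. This gives a seminormalized basic sequence $w_j$, $z_{j,n}$ $(j,n\in\N)$ whose closed span $Y$ has infinite codimension and for which the sums $\sum_{n\leq N}z_{j,n}$ are uniformly bounded.

Let $E_1$ be a Borel subset of $T=\{0,1\}^\N$. By the monotone class theorem, each Borel set is obtained from clopen sets by a countable transfinite iteration of monotone sequential limits. Call the first stage at which a set appears its rank. By induction on the rank, $E_1$ is the first term of a sequence $\{E_j\}$ in which each $E_j$ is either clopen or the monotone limit of a sequence $\{E_{k(j,n)}\}_n$ of terms of smaller rank. If $E_j$ is clopen, put $k(j,n)=j$ for all $n$.

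Let $\phi_j$ be the indicator of $E_j$, let $g_j=2^jw_j^*$, and fix $c>0$. For $t\in T$ consider the equations
\begin{align*}
g_j(y)&=c\,\phi_j(t)&&(E_j\text{ clopen}),\\
2^jz_{j,n}^*(y)&=g_j(y)-g_{k(j,n)}(y)&&(j,n\in\N).
\end{align*}
Let $y\in Y$ be a solution. Since $\lim_nz^*_{j,n}(y)=0$, induction on the rank gives $g_j(y)=c\,\phi_j(t)$ for all $j$. This determines every coordinate of $y$. Conversely,
$$y=c\sum_j2^{-j}\Bigl(\phi_j(t)\,w_j+\sum_n\bigl(\phi_j(t)-\phi_{k(j,n)}(t)\bigr)z_{j,n}\Bigr)$$
is a solution. Indeed, by monotonicity each inner sum is $0$ or has the form $\pm\sum_{n\leq N}z_{j,n}$. So the series converges, and $\|y\|\leq1$ for all $t$ if $c$ is small.

Lemma~\ref{system} yields a continuous map $t\mapsto p_t\in\cA_1$ such that $g_1(s(p_t))=c\,\phi_1(t)$. Since $E_1$ was an arbitrary Borel set, $s$ is of no countable class.
\end{proof}

We can now prove the two main results of the section. The first one, together with Corollary~\ref{convexindex} and the inclusions $\cA_1\subset\cC_1\subset\cC$, gives the table in the Introduction.

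\begin{theorem}\label{main}
For every infinite-dimensional Banach space $X$,
$$\kappa(\cA)=\kappa(\cA_1)=\begin{cases}1&\text{if $X$ is reflexive},\\2&\text{if }0<\dim X^{**}/X<\infty,\\\infty&\text{if }\dim X^{**}/X=\infty.\end{cases}$$
\end{theorem}

\begin{proof}
We have $\kappa(\cA_1)\leq\kappa(\cA)\leq\kappa(\cC)$. The upper bounds follow from Corollary~\ref{convexindex} and Proposition~\ref{two}, and the lower bounds from Propositions~\ref{notone} and~\ref{infinite}.
\end{proof}

By Fact~\ref{vinokurov}, the second one identifies the spaces in which some method produces weakly convergent approximations for all the problems in $\cA_1$.

\begin{theorem}\label{weak}
There are norm continuous maps $\sigma_k:\cA_1\to X$ such that $\sigma_k(p)\to s(p)$ weakly for each $p\in\cA_1$ if and only if $\dim X^{**}/X\leq1$.
\end{theorem}

\begin{proof}
The condition is necessary by Proposition~\ref{notone}(iii), and the reflexive case is contained in Theorem~\ref{main}. Let $\dim X^{**}/X=1$, and regard $Q$ as a functional on $X^{**}$. Let $z_i$ be the maps of Lemma~\ref{dense}, and let $z_{i,k}$ be continuous maps that converge pointwise to $z_i$ as $k\to\infty$. The map $\theta(z)=(Qz)\,z/(1+\|z\|^2)$ is bounded and continuous, and $Q\theta\geq0$. For $p=(A,B)\in\cA_1$ define, omitting the argument $p$,
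\begin{gather*}
w_k=\sum_i2^{-i}\theta(z_{i,k}-z_{1,k}),\qquad\epsilon_k=Qw_k+\tfrac1k,\qquad x_k=\Pi\Bigl(z_{1,k}-\frac{Qz_{1,k}}{\epsilon_k}\,w_k\Bigr),\\
r_k=\dist(x_k,A)+\dist(x_k,B)+(\|x_k\|-1)_+,\qquad\lambda_k=(1-r_k/\epsilon_k)_+,\\
\sigma_k=\lambda_kx_k+(1-\lambda_k)\,\Pi z_{1,k}.
\end{gather*}
All these maps are continuous in $p$. By dominated convergence, $w_k\to w=\sum_i2^{-i}\theta(z_i-z_1)$. Since $M_p\cap\ker Q=\{s(p)\}$, the functional $Q$ is injective on the affine set $M_p$. So $M_p$ is a line or a point.

Suppose that $M_p$ is a line. Then $w$ is parallel to it, and $Qw>0$ because the numbers $Qz_i$ are dense in $\R$. The point $z_1-\frac{Qz_1}{Qw}w$ belongs to $M_p\cap\ker Q$, so it equals $s(p)$. Hence $x_k\to s(p)$ and, as $\|s(p)\|\leq1$, also $r_k\to0$. Since $\epsilon_k\to Qw>0$, we get $\lambda_k\to1$ and $\sigma_k\to s(p)$ in norm.

Suppose that $M_p=\{s(p)\}$. Then $\Pi z_{1,k}\to s(p)$, $w=0$ and $\epsilon_k\to0$. It suffices to consider the indices $k$ with $\lambda_k>0$, if there are infinitely many. For these indices $r_k<\epsilon_k$. So the corresponding $x_k$ form a bounded sequence whose weak$^*$ cluster points in $X^{**}$ all belong to $M_p$. This sequence therefore converges weakly to $s(p)$, and so does $\{\sigma_k\}$.
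\end{proof}

\section{Examples and final remarks}\label{examples}

Our first example shows that Proposition~\ref{two} does not extend to disjoint affine sets, even if one of them is a point.

\begin{example}
Let $X$ be nonreflexive and $\alpha<\omega_1$. For a suitable equivalent norm, the pairs $(H,\{0\})\in\cC$ in which $H$ is a closed hyperplane admit no solution map of class $\alpha$.
\end{example}

\begin{proof}
Apply Theorem~\ref{body} with $D=[0,1]$ and $\phi$ not of class $\alpha$, and take $A$ as the unit ball. The hyperplanes $H_t=\{\ell_t=1\}$ depend continuously on $t$, and $\m(H_t,\{0\})=\{a_t\}$ with $g_3(a_t)=\phi(t)$.
\end{proof}

The second example shows that the bound on the solution is needed in Theorem~\ref{weak}.

\begin{example}
Let $X$ be nonreflexive. There is $g\in X^*$ such that, on the set of pairs in $\cA$ with exactly one common point, the value of $g$ at that point is not a function of class $1$.
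\end{example}

\begin{proof}
Proceed as in Proposition~\ref{notone}(ii), with $c=1$ and with $4^{-l}$ in place of $2^{-l}$ in the last equation of \eqref{eq:system}. The solution is $v(\omega)$ if $\omega\in T_0$, and it is $v(\omega)+2^iu_i$ if $\omega_i=\infty$. Applying $g=\sum_j2^{-j}u_j^*$, we obtain the indicator of $T_1$.
\end{proof}

\begin{remark}
Both infinite values in the table are already produced by translating one of the two sets, and hence by perturbations that are small in the Hausdorff sense. In Proposition~\ref{infinite}, only the right-hand sides $\beta_{i,t}$ of Lemma~\ref{system} depend on $t$. In Theorem~\ref{body}, the half-space $B_t$ can be replaced by $\ker\pi+(\cos t)w_1+(\sin t)w_2$.

The value $2$ is different. Let $X$ be separable with $\dim X^{**}/X<\infty$, and let $U,V$ be closed subspaces with $U\cap V=\{0\}$. The result of \cite{VPP} quoted in the Introduction applies to the operator $(u,v)\mapsto u-v$ on $U\times V$. It shows that the point of $U\cap(V+b)$ is a map of class $1$ of $b\in U+V$.
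\end{remark}

\begin{remark}
Let $X$ be separable and nonreflexive, and let $D$ be dense in Theorem~\ref{body}. Then $\sup\ell_t(A)=1$ for every $t$, and the supremum is attained exactly when $t\in D$. Thus the set of norm-attaining functionals can have arbitrarily high Borel class for a norm whose unit sphere consists of strongly exposed points. This strengthens the rotundity obtained in \cite{Kur}.

There is no conflict with the stability results of \cite{DM}. These require the separating functional itself to be strongly exposing, whereas our proof exposes $a_t$ by means of $\ell_t+g$.
\end{remark}

\end{document}
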